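\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{How Parallel Is Threshold Selection?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective parallel algorithms update only the blocks whose residual is at least a fraction $\rho$ of the largest one. We ask how much slower this can be than updating all $N$ blocks. On strongly convex problems whose condition number depends only on $\varepsilon$, the slowdown can reach $N^{1-\varepsilon}$, for every $\rho\in(0,1)$ and every nonincreasing step-size sequence. The rule can thus be nearly as slow as a serial method. With diminishing step-sizes the loss is caused by recomputing the threshold: if the threshold is held fixed until the largest residual has dropped by a set factor, the slowdown is $O(\log N)$ on all strongly convex composite problems. This is optimal among equally selective rules, including the leading constant.
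\end{abstract}

\noindent\textbf{Keywords:} Parallel optimization, Jacobi method, Gauss--Southwell rule, Threshold selection, Lower bounds.

\section{Introduction}

Many large problems in estimation and learning have the form
\begin{equation}\label{eq:problem}
\min_{x\in X}\;V(x)\triangleq F(x)+G(x),
\end{equation}
where $F$ is smooth, while $G$ and $X$ are convex and split into $N$ blocks. Facchinei, Sagratella and Scutari \cite{FSS} gave a parallel scheme for \eqref{eq:problem} that attaches a residual $E_i$ to each block, computes $M^k=\max_iE_i(x^k)$, and moves a set $S^k$ of blocks with a diminishing step-size. Their convergence theorem covers every choice of $S^k$ that includes a block with $E_i(x^k)\ge\rho M^k$. The natural choice, used in the experiments of \cite{FSS,FSS2}, is to take all such blocks:
\begin{equation}\label{eq:fresh}
S^k=\{i:\ E_i(x^k)\ge\rho M^k\}.
\end{equation}
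The rule lies between the Jacobi method ($\rho=0$) and the Gauss--Southwell method ($\rho=1$), whose worst-case speeds differ by a factor $N$. Which of the two does it resemble when, say, $\rho=1/2$?

Rules of the form \eqref{eq:fresh} also appear in \cite{FP,BD,TY}. The analyses known to us bound the progress of a single iteration; see \cite[Lemma 5]{FSS}, the proportion function of \cite{CR}, and the refined Gauss--Southwell bounds of \cite{Nutini,KKSJ}. A single iteration of \eqref{eq:fresh} may move just one block, so such arguments certify only serial speed. They do not tell whether poor iterations can persist. One might expect that they cannot, since reducing a few large residuals lowers the threshold and lets the other blocks in.

In this paper we study whole trajectories and show that: i) no bound $C(\kappa,\rho)N^{\alpha}$ with $\alpha<1$ holds for the slowdown of \eqref{eq:fresh}, where $\kappa$ is the condition number; ii) on smooth problems with diminishing step-sizes the slowdown is nevertheless $o(N)$ for each fixed $\kappa$; iii) with such step-sizes, refreshing the threshold \emph{less often} reduces the slowdown to $O(\log N)$; and iv) no equally selective rule improves on iii).

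Several of our tools have precedents. Thresholds lowered in stages are classical in eigenvalue computation \cite{PT} and are used in submodular maximization \cite{BV}. Convex functions of the gradient serve as Lyapunov functions in \cite{Maddison}, and a fixed threshold acts much like dry friction \cite{AA}. Prescribing a trajectory and then interpolating a function through it is the method of \cite{THG}; we use the extension theorem of \cite{ALM}.

\section{Problem Definition}

Let $X=X_1\times\dots\times X_N$ and $G(x)=\sum_iG_i(x_i)$, with blocks of any finite dimension. Throughout, $\rho\in(0,1)$ and:
\begin{description}
\item[\rm(A1)] each $X_i$ is a nonempty closed convex set, on which $G_i$ is convex and continuous;
\item[\rm(A2)] $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient on the whole space, and $\kappa\triangleq L/\mu$ (the bounds $\mu,L$ need not be tight);
\item[\rm(A3)] $\gamma^k\in(0,1]$ and $t_k\triangleq\sum_{j<k}\gamma^j\to\infty$.
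\end{description}
We call a problem \emph{smooth} if it is unconstrained and $G=0$. We study the scheme of \cite{FSS} with linear approximants, proximal weights $L$, and exact subproblem solutions:
\[
\widehat x(x)\triangleq\arg\min_{y\in X}\Big\{\ip{\nabla F(x)}{y-x}+\tfrac L2\|y-x\|^2+G(y)\Big\},\qquad R(x)\triangleq x-\widehat x(x),
\]
\begin{equation}\label{eq:iteration}
E_i(x)\triangleq\|R_i(x)\|,\qquad x^{k+1}=x^k-\gamma^kR(x^k)_{S^k}.
\end{equation}
Here $u_S$ is $u$ with the blocks outside $S$ set to zero. For smooth problems $R=\nabla F/L$. The map $\widehat x$ is a contraction with modulus $1-1/\kappa$, so
\begin{equation}\label{eq:monotone}
\ip{R(x)-R(y)}{x-y}\ge\|x-y\|^2/\kappa,\qquad\|R(x)-R(y)\|\le2\|x-y\|.
\end{equation}
The descent lemma, the convexity of $G$, and \cite[Proposition 3(c)]{FSS} give
\begin{equation}\label{eq:descent}
V(x^{k+1})\le V(x^k)-L\gamma^k(1-\gamma^k/2)\|R(x^k)_{S^k}\|^2 .
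\end{equation}

To compare selection rules under the same step-sizes we measure time by $t_k$. With $x^*$ the solution of \eqref{eq:problem}, the \emph{rate} of a run is
\[
r\triangleq\liminf_{k\to\infty}\frac{-\ln\|x^k-x^*\|}{t_k},
\]
and $r=\infty$ if the run reaches $x^*$. There are two benchmarks.

\noindent$\bullet$ The Jacobi method has $r\ge1/\kappa$, by the contraction property.

\noindent$\bullet$ On smooth problems, any rule that updates a block of largest residual has $r\ge1/(2\kappa N)$. This follows from \eqref{eq:descent} and $\|\nabla F\|^2\ge2\mu(F-\min F)$, and it applies to \eqref{eq:fresh}.

\section{Main Results}

\noindent\textbf{Recomputing the threshold at every iteration:} The power of $N$ in the second benchmark cannot be lowered for rule \eqref{eq:fresh}, although the benchmark itself can be improved.

\begin{theorem}\label{thm:fresh}
Consider iteration \eqref{eq:iteration} with rule \eqref{eq:fresh}, under A1--A3.

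\noindent{\rm(a)} For every $\varepsilon\in(0,1)$ there are $\kappa=e^{O(1/\varepsilon)}$, independent of $\rho$, and $N_0(\varepsilon,\rho)$ with the following property. For every $N\ge N_0$ and every nonincreasing sequence $\{\gamma^k\}$, there are a smooth problem with $N$ scalar blocks and condition number $\kappa$, and a starting point, for which
\[
r\le N^{-1+\varepsilon}.
\]

\noindent{\rm(b)} For every $\kappa,\Gamma\ge1$ there is $N_1(\kappa,\Gamma,\rho)$ such that $r\ge\Gamma/N$ on every smooth problem with $N\ge N_1$ blocks and condition number $\kappa$, provided that $\gamma^k\to0$.
\end{theorem}

Part (a) also holds with $\limsup$ in the definition of $r$. Since $t_k\le k$, the method then spends on average at least $N^{1-\varepsilon}$ iterations per factor $e$ of accuracy. This covers constant step-sizes as well as the diminishing rule of \cite{FSS}.

\medskip
\noindent\textbf{Holding the threshold:} The next algorithm replaces $M^k$ in \eqref{eq:fresh} by a stored value $\bar M$.

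\begin{center}
\begin{minipage}{0.85\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Parallel Algorithm with Held Threshold}
\smallskip\hrule\smallskip
\textbf{Data:} $x^0\in X$, $\{\gamma^k\}$, $0<\rho<\sigma<1$. Set $k=0$ and $\bar M=M^0$.

\texttt{(S.1):} If $M^k=0$, stop.

\texttt{(S.2):} If $M^k\le\sigma\bar M$, set $\bar M=M^k$.

\texttt{(S.3):} Set $S^k=\{i:E_i(x^k)\ge\rho\bar M\}$ and compute $x^{k+1}$ from \eqref{eq:iteration}.

\texttt{(S.4):} Increase $k$ by one and return to \texttt{(S.1)}.
\smallskip\hrule
\end{minipage}
\end{center}

The set $S^k$ always contains a block of largest residual. Algorithm 1 is therefore an instance of the scheme of \cite{FSS}, and the convergence theorem there applies to it, also for nonconvex $F$. A \emph{stage} consists of the iterations that use the same $\bar M$.

\begin{theorem}\label{thm:held}
Consider Algorithm 1 under A1--A3.

\noindent{\rm(a)} If $\gamma^k\to0$, then
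\[
r\ge\frac{\ln(1/\sigma)}{T_*},\qquad T_*\triangleq\frac\kappa2\,\ln\frac{N(1-\rho^2)}{\sigma^2-\rho^2}.
\]

\noindent{\rm(b)} On a smooth problem with constant step-size $\gamma\le(\sigma-\rho)/\sqrt N$, every stage has at most $1+\frac{4\kappa}{\gamma}\ln\frac{\kappa N}{(\sigma-\rho)^2}$ iterations.
\end{theorem}

Part (b) separates the two rules in iteration counts too. With the largest admissible $\gamma$ and fixed $\rho,\sigma$, Algorithm 1 gains a constant factor every $O(\kappa\sqrt N\ln(\kappa N))$ iterations.

\medskip
\noindent\textbf{The cost of being selective:} Call a rule \emph{$\rho$-selective} if it updates only blocks with $E_i(x^k)\ge\rho\min_{j\le k}M^j$. By \eqref{eq:descent}, each block update of such a rule earns at least $\rho^2$ times the decrease guaranteed to a Gauss--Southwell step at the best residual seen so far. Both \eqref{eq:fresh} and Algorithm 1 are $\rho$-selective.

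\begin{theorem}\label{thm:optimal}
Fix $\kappa>1$ and $\rho$. For every large $N$ there are a smooth quadratic problem with $N$ scalar blocks and a starting point such that, for every sequence $\gamma^k\to0$ satisfying A3, every $\rho$-selective rule has
\begin{equation}\label{eq:optimal}
r\le(2+o(1))\,\frac{\ln(1/\rho)}{\kappa\ln N}\qquad(N\to\infty).
\end{equation}
On the same problem, rule \eqref{eq:fresh} has $r=O(N^{-1/2}\ln N)$.
\end{theorem}

With $\sigma=\rho+1/\ln N$, Theorem \ref{thm:held}(a) matches \eqref{eq:optimal}. The right-hand side of \eqref{eq:optimal} is thus the best worst-case rate among $\rho$-selective rules, even those that know the whole problem.

\medskip
\noindent\textbf{On the construction behind Theorem \ref{thm:fresh}(a).} When the steps are not too small, small groups of variables can simply trigger one another in a chain. For small steps we make $M^k$ oscillate. Convexity requires that the gradient at any time predict at least the decrease obtained later, and we meet this requirement in two alternating ways. While a small group moves, a large group waits at the threshold; it will move later, with a smaller gradient. While the large group moves, which it does very briefly, the small groups still to come have inflated gradients. In this way $K$ subproblems are processed one after another, at the cost of a constant factor in the dimension. We then nest the construction without increasing its condition number.

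\section{Conclusions}

In the worst case, a threshold tied to the current largest residual gains no fixed power of $N$ over a serial method. With diminishing step-sizes, holding the threshold recovers the Jacobi rate up to a logarithmic factor that no equally selective rule avoids. The function in Theorem \ref{thm:fresh}(a) depends on the step-sizes and need not be quadratic; for quadratics we proved only the weaker slowdown in Theorem \ref{thm:optimal}. At fixed $\kappa$, the worst slowdown of \eqref{eq:fresh} on smooth problems with diminishing step-sizes lies between $N^{1-O(1/\ln\kappa)}$ and $o(N)$. We have not determined its exact order.

\section{Appendix: Proofs}

\subsection{Intermediate results}

\begin{lemma}\label{lem:interp}
Let $c\in(0,1/2]$, and let the triples $(x^k,f^k,g^k)$ satisfy, for all $k,l$,
\begin{equation}\label{eq:interp}
f^l-f^k-\ip{g^k}{x^l-x^k}\ge c\big(\|x^l-x^k\|^2+\|g^l-g^k\|^2\big).
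\end{equation}
Then $\nabla F(x^k)=g^k$ for all $k$, for some $c$-strongly convex $F$ with $(2/c)$-Lipschitz gradient.
\end{lemma}

\begin{proof}
By \cite[Theorem 2.4]{ALM}, data on an arbitrary set extend to a convex function with $(1/c)$-Lipschitz gradient if the left side of \eqref{eq:interp} is always at least $\frac c2\|g^l-g^k\|^2$. The data $(x^k,f^k-\frac c2\|x^k\|^2,g^k-cx^k)$ have this property, because $\frac c2\|x\|^2+c\|g\|^2\ge\frac c2\|g-cx\|^2$. Add $\frac c2\|x\|^2$ to their extension.
\end{proof}

Fix steps $h^k\in(0,1]$ with infinite sum, and call $\bar t_k\triangleq\sum_{j<k}h^j$ the \emph{grid points}. A \emph{script} in $\R^n$ consists of:

\noindent$\bullet$ a time interval, divided into \emph{segments} $I$ with grid endpoints and weights $w_I>0$;

\noindent$\bullet$ a gradient $g(t)\in\R^n$ and a threshold $\theta(t)$, continuous and affine on each segment, with $0<g_i\le\theta/\rho$;

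\noindent$\bullet$ for each step $k$, an \emph{active} set $A^k$, with $g_i(\bar t_k)\ge\theta(\bar t_k)$ on $A^k$ and $g_i(\bar t_k)\le\theta(\bar t_k)$ off $A^k$.

\noindent Its velocity is $v(t)\triangleq g(\bar t_k)_{A^k}$ on $[\bar t_k,\bar t_{k+1})$. For a window $[a,b]$ put
\begin{align*}
D^+(a,b)&\triangleq\int_a^b\ip{g(a)-g(t)}{v(t)}\,dt,& Z(a,b)&\triangleq\Big\|\int_a^bv\Big\|^2+\|g(b)-g(a)\|^2,\\
D^-(a,b)&\triangleq\int_a^b\ip{g(t)-g(b)}{v(t)}\,dt,& Q(a,b)&\triangleq\sum_Iw_I\,|I\cap[a,b]|^2 .
\end{align*}
If $[a,b]$ is cut into pieces $[a_j,b_j]$ and $\xi_j\triangleq\int_{a_j}^{b_j}v$, then $Q(a,b)\ge\sum_jQ(a_j,b_j)$ and
\begin{equation}\label{eq:split}
\begin{aligned}
D^+(a,b)&=\sum_j\big[D^+(a_j,b_j)+\ip{g(a)-g(a_j)}{\xi_j}\big],\\
D^-(a,b)&=\sum_j\big[D^-(a_j,b_j)+\ip{g(b_j)-g(b)}{\xi_j}\big].
\end{aligned}
\end{equation}
We call the inner products in \eqref{eq:split} \emph{offsets}.

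A \emph{$(C,m)$-plateau} is a script of finite length, with $n\ge m$ and $g_i,\theta\in[7/8,9/8]$, such that:
\begin{description}
\item[\rm(C1)] $D^\pm\ge Q/C$ and $Z\le CQ$ on every window;
\item[\rm(C2)] $Q(a,b)\ge m(b-a)^2/C$ whenever $b-a\le1$;
\item[\rm(C3)] $|\theta'|\le C$, and $\int v_i\le C$ for every $i$;
\item[\rm(C4)] there are an \emph{entry set} and an \emph{exit set}, each of size at least $n/C$. At the initial time, $g_i\ge\theta$ on the entry set and $g_i\le\theta$ off it, and each entry coordinate $g_i$ is at its maximum. At the final time, $g_i\ge\theta$ on the exit set and $g_i\le\theta$ off it, and each exit coordinate $g_i$ is at its minimum.
\end{description}
By the Cauchy--Schwarz inequality, (C2) holds if $\sum1/w_I\le C/m$, summed over the segments that meet any window of length at most one. The next lemma turns long plateaus into slow runs.

\begin{lemma}\label{lem:realize}
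For every $C\ge1$ there are $L,\kappa\ge1$, depending only on $C$ and polynomially bounded in it, and $m=m(C,\rho)\ge1$, with the following property. Let $h^k=\gamma^k/L$, let $T>0$, and let $p$ be an integer. Suppose that at every sufficiently late grid point there starts a $(C,m)$-plateau in $\R^n$ with length in $[T,p-4]$. Then for every $N\ge n+p$, rule \eqref{eq:fresh} has a run with $r\le(\ln2)/T$ on a smooth problem with $N$ scalar blocks and constants $L,\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: joining plateaus.} We build a script on $[0,\infty)$ out of epochs $e=0,1,\dots$, each with three parts. Epoch $e$ has scale $s=2^{-e}$. Its first part is a plateau, with $g,\theta$ multiplied by $s$ and the weights by $s^2$. Until the given plateaus are available we use one of length zero, with $g_i=\theta=1$ and all indices in both sets of (C4).

The other two parts are single segments, called \emph{bridges}, of length in $[1,2]$ and weight $ns^2$. The first takes $\theta$ and all $g_i$ to $3s/4$, with the exit set active. The second takes them to the initial values of the next epoch, with the next entry set active. These active sets are admissible by (C4). Let $s(t)$ be the scale at time $t$, epochs being half-open, and put $\omega(a,b)\triangleq\min\{1,b-a\}\int_a^bs(t)^2dt$. We claim that, on every window,
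\begin{equation}\label{eq:global}
D^\pm\ge Q/C_1,\qquad Z\le C_1Q,\qquad Q\ge m\omega/C_1,
\end{equation}
where $C_1\ge1$ depends only on $C$, and polynomially.

On a bridge every $g_i$ decreases at a rate between $s/16$ and $s$, and at least $n/C$ coordinates move, with speeds between $7s/16$ and $9s/8$. So (C1) holds within each bridge, with a constant $O(C)$.

Cut a general window along the parts. At the start of a plateau or of a second bridge, $g$ is coordinatewise below all its earlier values. At the start of a first bridge this is true on the exit set. Likewise, at the end of a plateau or of a first bridge $g$ is above all its later values, and at the end of a second bridge this is true on the entry set. All offsets are therefore nonnegative, which proves the first bound.

For a window meeting at most two epochs, the second bound follows from the triangle inequality over at most six parts. Any other window contains a bridge of scale $s(a)/2$, so $Q\ge ns(a)^2/4$, whereas $Z=O(C^2ns(a)^2)$ by (C3) and the geometric decay of the scales.

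A window of length at most one overlaps at most three parts, so the third bound follows from (C2) and $n\ge m$. Longer windows are cut into pieces of length in $[1/2,1]$.

\emph{Step 2: making the maximum equal to $\theta/\rho$.} Add $p$ coordinates with
\[
g_{n+i}(t)=\frac{\theta(t)}{\rho}\,\min\big\{1,\,(2-2\operatorname{dist}(t,i+p\mathbb Z))_+\big\},\qquad i=1,\dots,p,
\]
each active exactly when $g_{n+i}(\bar t_k)\ge\theta(\bar t_k)$. At every time at most two of them are nonzero, and one equals $\theta/\rho$. Hence $\max_ig_i=\theta/\rho$.

On a window with grid endpoints, the new coordinates contribute at least $-C_2\omega$ to $D^\pm$ and at most $C_2\omega$ to $Z$, where $C_2$ and the implied constants below depend only on $C,\rho$. For $b-a\le1$ this holds because their velocity and the derivative of their gradient are $O(s(a))$. Let $b-a>1$. Their contributions to $D^+$ and $D^-$ are at least $-\int\ip{g(t)}{v(t)}dt$ and $-\int\ip{g(b)}{v(t)}dt$, with the inner products taken over these coordinates. Both integrals are $O(\int_a^b s^2)$, as is the squared change of their gradient. Finally, coordinate $n+i$ moves only in the intervals $(j-1,j+2)$ with $j\in i+p\mathbb Z$, each time by at most a constant multiple of the current scale. Epochs have length between $2$ and $p$, so the scale at least halves between consecutive intervals and varies by a bounded factor within one. The squared displacement of the coordinate is thus at most a constant times the sum of the squared scales of its intervals that meet $[a,b]$. Summing over $i$ gives $O(\int_a^b s^2)$.

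Choose $m\ge2C_1^2C_2$. By \eqref{eq:global}, the enlarged system satisfies $D^\pm\ge Q/(2C_1)$ and $Z\le2C_1Q$. Hence $D^\pm\ge cZ$, with $c\triangleq1/(4C_1^2)$.

\emph{Step 3: interpolation.} Pad with zero coordinates up to dimension $N$, and set
\[
x^k=-\int_0^{\bar t_k}v,\qquad f^k=-\int_0^{\bar t_k}\ip gv,\qquad g^k=g(\bar t_k).
\]
The left side of \eqref{eq:interp} is $D^+(\bar t_k,\bar t_l)$ if $k<l$, and $D^-(\bar t_l,\bar t_k)$ if $l<k$. So \eqref{eq:interp} holds.

To break ties, strictly lower the inactive entries of $g^k$, by a vector of norm at most $\frac c8\inf_{l\ne k}\|x^l-x^k\|$. The infimum is positive because $x^k$ is coordinatewise nonincreasing in $k$ and changes at every step. The left side of \eqref{eq:interp} then changes by at most $\frac c8\|x^l-x^k\|^2$, and $g^l-g^k$ by at most $\frac c4\|x^l-x^k\|$. Thus \eqref{eq:interp} still holds with $c/2$ in place of $c$.

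Lemma \ref{lem:interp} now gives $F$ with $\mu=c/2$ and $L=4/c$. These numbers depend only on $C$, so $h^k$ can be defined before the construction. At $x^k$, rule \eqref{eq:fresh} selects exactly the active set, and so $\{x^k\}$ is the sequence generated by \eqref{eq:iteration}. We have $\|x^k-x^*\|\ge\|g^k\|/L\ge7s(\bar t_k)/(16L)$. Late epochs have length at least $T$, and $t_k\ge\bar t_k$, which gives the bound on $r$, even with $\limsup$.
\end{proof}

We need two kinds of plateau: a chain for large steps and a tree for small ones.

\begin{lemma}\label{lem:chain}
Suppose that $h^k\ge h_*>0$ for all $k$. Let $m\ge1$, $w=\lceil m/h_*\rceil$, and let $q$ be a positive integer. At every grid point there starts a $(16,m)$-plateau in $\R^{2qw}$ with length in $[qh_*,q]$.
\end{lemma}

\begin{proof}
Take $\theta\equiv1$ and $q$ segments, each consisting of one step and having weight $w$. Half of the coordinates stay at $g_i=1$, are never active, and form the entry and exit sets. The others form $q$ groups of size $w$, initially at $g_i=1$. Group $j$ is active only in segment $j$, where its gradient decreases at rate $1/8$; elsewhere its gradient is constant. All offsets vanish, so $D^\pm=Q/16$, and $Z\le2Q$. A window of length at most one meets at most $3/h_*$ segments, which gives (C2). Conditions (C3) and (C4) are immediate.
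\end{proof}

\begin{lemma}\label{lem:tree}
For integers $K\ge2$, $J\ge0$, and for $m\ge1$, put
\[
\Lambda=10^{10}K,\qquad\eta=\frac{1-\rho}{800K},\qquad m_0=\lceil m/\eta\rceil,\qquad h_*=\frac{\eta\,2^{-J}}{120K}.
\]
At every grid point after which all steps are at most $h_*$, there starts a $(C_K,m)$-plateau with $n\le2000Km_0\Lambda^J$ and length in $[\eta K^J,K^J]$. The constant $C_K\ge16$ depends only on $K$, and polynomially.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Take a complete $K$-ary tree, with leaves at level $0$ and root at level $J$. Put $m_\ell=m_0\Lambda^\ell$ and $\eta_\ell=\eta2^{-\ell}$. A node of level $\ell$ owns groups $U_1,\dots,U_K$ of $m_\ell$ coordinates each, and groups $B_1,\dots,B_K$ of $1800m_\ell$ coordinates each. Summing over the nodes gives the bound on $n$.

For this node, a value $1+\eta_\ell y$ of $g_i$ or $\theta$ has \emph{height} $y$. Height $2$ for a node is thus height $1$ for its children. The node is \emph{ready} if its $U$-groups have height $63$ and its $B$-groups have height $1$. Initially the root is ready, $\theta$ has height $1$ for the root, and all other coordinates have height $0$.

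The plateau is the \emph{run} of the root. The run of a ready node consists of cycles $j=1,\dots,K$, each with three segments of weight $m_\ell$, called phases. They are given in the table, where $\nu=K-j+1$. Nonexistent groups and children are ignored, and heights that are not listed stay constant.

\begin{center}\small
\begin{tabular}{c|c|c|l|c}
Phase&Nominal length&Active&Changes of height&Height of $\theta$\\\hline
1&$\eta_\ell/(60\nu)$&$U_{\ge j}$&$U_j:63\to3$,\quad $U_{>j}:63\to2$,&$1\to2$\\
&&&$B_{\ge j}:1\to2$,\quad $B_{j-1}:1\to-100K$&\\\hline
2&$\eta_\ell$&$U_j$&$U_j:3\to2$,\quad child $j$: from $0$ to ready&$2$\\\hline
\multicolumn{5}{c}{run of child $j$}\\\hline
3&$\eta_\ell/(60\nu)$&$B_{\ge j},\ U_{>j}$&$B_{\ge j}:2\to1$,\quad $U_{>j}:2\to63$,&$2\to1$\\
&&&$U_j:2\to-100K$,\quad $B_K$ of child $j$: $2\to0$&
\end{tabular}
\end{center}
In Phase 2 the $U$-groups of child $j$ are also active, at those steps at which they are at or above $\theta$. Since the steps are at most $h_*$, each phase can be given grid endpoints and a length between $1$ and $3/2$ times its nominal length.

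During the run of a node, $\theta$ has height at least $1$, while the coordinates of its ancestors have height at most $1$. Coordinates belonging neither to its subtree nor to its ancestors have height at most $0$. Together with the table, this shows that the active sets are admissible. All heights lie in $[-100K,63]$, so $g_i,\theta\in[7/8,9/8]$ and $g_i\le2-\rho\le\theta/\rho$. Active coordinates have speed in $[1,9/8]$. The total length is at least $\eta K^J$, because of the leaves, and at most $\sum_\ell K^{J-\ell}\cdot\frac92K\eta\le K^J$.

\emph{Step 2: all conditions except the bounds on $D^\pm$.} For (C4), take the $U$-groups of the root as entry set and its group $B_K$ as exit set. Each coordinate moves or changes gradient in at most $3K+2$ segments. A segment of level $\ell$ affects $O(Km_\ell)$ coordinates, and all rates of change are $O(K^2)$. This gives (C3) and, by Cauchy--Schwarz in each coordinate, $Z\le C_KQ$. A window of length at most one meets at most $62K2^\ell/\eta$ segments of level $\ell$. Hence $\sum1/w_I\le124K/m$, which gives (C2).

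\emph{Step 3: the contribution of one node to $D^+$.} Fix a window $[a,b]$ and put $z_I=|I\cap[a,b]|/|I|$. Fix a node of level $\ell$. Let $d$ be the contribution of its own coordinates to $D^+(a,b)$, in units of $\mathcal E_\ell\triangleq m_\ell\eta_\ell^2$. We show that, if $a$ does not precede its run,
\begin{equation}\label{eq:node}
d\ge\tfrac14\sum\nolimits_{I\text{ phase of the node}}z_I^2 .
\end{equation}
Both sides vanish if $a$ follows the run, so let $a$ lie in it.

Over a fraction $z$ of a phase, the total movement of the node's coordinates, in units of $m_\ell\eta_\ell$, is as follows. It lies in $[z/60,z/30]$ in Phase 1 and in $[z,2z]$ in Phase 2. In Phase 3 it lies in $[30z,60z]$ for the $B$-groups and is at most $z/30$ for the $U$-groups.

Let $\lambda\in[0,1]$ be $2$ minus the height of $\theta(a)$ if $a$ lies in a Phase 1 or 3 of the node, and let $\lambda=0$ otherwise. At time $a$, every $B$-group that will move again has height $2-\lambda$, and every $U$-group that will move again has height at least $2+61\lambda$. Apply \eqref{eq:split} along the segments. A phase with fraction $z$ in the window contributes at least the following amounts, the offset being zero unless the phase starts after $a$:
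\[
\begin{array}{c|c|c}
\text{Phase}&\text{term }D^+(a_j,b_j)&\text{offset}\\\hline
1&z^2/2&-3(1-\lambda)z\\
2&z^2/2&60\lambda z-2(1-\lambda)z\\
3&(15-\frac{61}{60})z^2&-60\lambda z
\end{array}
\]
If $a$ lies in Phase 1 of cycle $j$, then $U_j$ has height $3+60\lambda$, and the term $-2(1-\lambda)z$ can be omitted for Phase 2 of that cycle.

We now absorb the negative terms. If a Phase 3 has a negative offset, then $\lambda>0$, so the whole Phase 2 of the same cycle lies in the window. Its term $60\lambda$ covers $-60\lambda z$.

The negative terms of Phases 1 and 2 of cycle $j$ occur only if $a$ precedes that cycle and the window reaches it. Then $j\ge2$, and the window contains a fraction $z'\ge1-\lambda$ of Phase 3 of cycle $j-1$: we have $z'=1-\lambda$ if $a$ lies in that phase, and $z'=1$ otherwise. Use $3z'z\le z^2/4+9z'^2$ and $2z'z\le z^2/4+4z'^2$. Since $15-\frac{61}{60}-13>\frac14$, inequality \eqref{eq:node} follows.

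\emph{Step 4: summing over the tree.} Suppose instead that $a$ precedes the run of the node, which is then not the root. Let $y$ be the fraction in $[a,b]$ of the parent's Phase 2 that makes the node ready. Before that phase the node's coordinates neither move nor change gradient. During it their heights rise by at most $63y$ within the window, and their total movement is at most $Ky$. This contributes at least $-63Ky^2$ to $d$.

During the run their total movement is at most $61\sum z_I$, so the offset of the run is at least $-63\cdot61\,y\sum z_I$. The node has $3K$ phases. By \eqref{eq:node} and $3843\,yz\le z^2/8+2\cdot3843^2y^2$,
\[
d\ge\tfrac18\sum z_I^2-10^8Ky^2 .
\]
Now $\mathcal E_{\ell+1}=\Lambda\mathcal E_\ell/4$, so $10^8K\mathcal E_\ell\le\mathcal E_{\ell+1}/16$. The loss is covered by half of the term $\mathcal E_{\ell+1}y^2/8$ of the parent's Phase 2, and each such phase serves only one child. Summing over all nodes, and writing $\ell(I)$ for the level of $I$,
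\[
D^+(a,b)\ge\tfrac1{16}\sum_I\mathcal E_{\ell(I)}z_I^2\ge Q(a,b)/64 .
\]

\emph{Step 5: the bound on $D^-$.} Write
\[
D^-(a,b)=\iint_{a<t<t'<b}\ip{v(t)}{-g'(t')}\,dt'\,dt .
\]
Pairs $t,t'$ in the same phase contribute at least the amounts in the middle column of the table of Step 3, less $63K\mathcal E_{\ell-1}z^2$ for the child in Phase 2. Together they contribute at least $Q/64$.

It remains to see that the integrand is nonnegative when $t$ lies in an earlier segment than $t'$. Only gradients that rise at time $t'$ give negative terms, and there are three cases.

\noindent$\bullet$ In Phase 1 of cycle $j$, the groups $B_{\ge j}$ rise by $1$. If one of them was active at $t$, then $t$ lies in Phase 3 of an earlier cycle. So $B_{j-1}$ was active too, and it now falls by more than $100K$.

\noindent$\bullet$ In Phase 2, the rising coordinates belong to child $j$ and have not moved before.

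\noindent$\bullet$ In Phase 3 of cycle $j$, the groups $U_{>j}$ rise by $61$. Whenever one of them was active earlier, $U_j$ was active too, and it now falls by more than $100K$.

\noindent Speeds lie in $[1,9/8]$ and $\frac98\cdot61K<100K$, so the falling group outweighs the rising ones. This completes (C1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:fresh}}

(a): Choose $K=e^{O(1/\varepsilon)}$ such that $\alpha\triangleq\ln K/\ln\Lambda>1-\varepsilon$. Take $L,\kappa,m$ from Lemma \ref{lem:realize} with $C=C_K$, and let $h^k=\gamma^k/L$. Let $J$ be the largest integer with $4000Km_0\Lambda^J\le N$, and let $h_*$ be as in Lemma \ref{lem:tree}. Below, $c$ denotes positive constants that depend only on $K$ and $\rho$.

If $h^k\le h_*$ for all large $k$, use Lemma \ref{lem:tree}, with $p=K^J+4$ and $T=\eta K^J\ge cN^\alpha$.

Otherwise $h^k\ge h_*$ for all $k$, by monotonicity. Use Lemma \ref{lem:chain}, with $q=\lfloor N/(4w)\rfloor$ and $p=q+4$. Since $2^J\le N^{\ln2/\ln\Lambda}$, for large $N$ we have
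\[
T=qh_*\ge cNh_*^2\ge cN^{1-\ln4/\ln\Lambda}\ge cN^\alpha .
\]
In both cases $n+p\le N$, and Lemma \ref{lem:realize} gives $r\le N^{-\alpha}/c\le N^{-1+\varepsilon}$ for large $N$.

\medskip
\noindent(b): Normalize $L=1$, and write $g^k=\nabla F(x^k)$ and $P^k=\|g^k_{S^k}\|^2$. Since $\Gamma$ is arbitrary, it suffices to show that, for large $N$, the gap $F-\min F$ halves within time $N/\Gamma$ of every sufficiently late iterate. Suppose that it fails to do so on a late period. Rescale the problem so that the gap starts at $N$. On this period $\sum\gamma^kP^k\le N$ by \eqref{eq:descent}, and $(M^k)^2\ge\|g^k\|^2/N\ge1/\kappa$. Below, $C$ denotes constants that depend only on $\kappa,\Gamma,\rho$.

Fix $\delta\in(0,1)$, an integer $q$, and $a_1\ge48\Gamma$, and put $a_{i+1}=a_i^5$. For some $a\in\{a_1,\dots,a_q\}$, the steps with $a<P^k\le a^5$ contribute at most $N/q$ to $\sum\gamma^kP^k$. Call these steps \emph{middle}, those with $P^k\le a$ \emph{narrow}, and the rest \emph{wide}.

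Put $s=a^2$. For large $N$ the period contains at least $N/(2\Gamma s)$ disjoint windows of length in $[s,s+1]$. By Markov's inequality, in one of them $\sum\gamma^kP^k\le6\Gamma s$ and the middle steps contribute at most $6\Gamma s/q$. We work in this window. By Cauchy--Schwarz, its iterates, and hence its gradients, are within $Cs$ of one another.

Some step $j_1$ starting in its first quarter has $P^{j_1}\le24\Gamma$. Let $j_{l+1}$ be the first narrow step after $j_l$ with $M^{j_{l+1}}<M^{j_l}/(1+\delta)$. These indices cut the rest of the window into at most $C/\delta$ pieces.

For the piece starting at $j=j_l$, let $u$ be the blockwise projection of $g^j$ on the ball of radius $\rho M^j$. Then $\|g^j-u\|^2\le a$, so at $x^j$ the function $F-\ip u\cdot$ exceeds its minimum by at most $\kappa a/2$. The descent lemma for this function gives, summing over the piece,
\begin{equation}\label{eq:piece}
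\sum\gamma^k\ip{g^k-u}{g^k_{S^k}}\le\frac{\kappa a}2+\frac12\sum(\gamma^k)^2P^k .
\end{equation}
The inner product is at least $\sum_{i\in S^k}\|g^k_i\|(\|g^k_i\|-\rho M^j)$, and $\rho M^k\sum_{i\in S^k}\|g_i^k\|\le P^k$.

For a narrow step, $M^j\le(1+\delta)M^k$, so the inner product is at least $(1-\rho)/\kappa-\delta P^k$. For a middle step it is at least $-(M^j/M^k)P^k\ge-CP^k$. For a wide step it is at least $-\|g^k-u\|\sqrt{P^k}\ge-Csa^{-5/2}P^k$.

The steps that are not narrow take time at most $6\Gamma s/a\le s/8$, so the narrow steps from $j_1$ on take time at least $s/2$. Add \eqref{eq:piece} over the pieces and divide by $s$:
\[
\frac{1-\rho}{2\kappa}\le C\Big(\delta+\frac1q+\frac1{\delta a}+\frac1{\sqrt a}+\max\gamma^k\Big),
\]
where the maximum is over the window. This is false if $\delta$ is small, $q$ and $a_1$ are large, and the period is late. The choices of $\delta,q,a_1$, and hence the required size of $N$, depend only on $\kappa,\Gamma,\rho$.\hfill$\square$

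\subsection{Proof of Theorem \ref{thm:held}}

(a): Throughout a stage $\|R(x^k)_{S^k}\|\ge M^k>\sigma\bar M$, so every stage is finite by \eqref{eq:descent} and A3. We claim that, for each $T>T_*$, only finitely many stages last longer than time $T$.

Suppose not. For each such stage, shift time to start at $0$, interpolate the iterates linearly to obtain $x(t)$, and put
\[
y(t)=(x(t)-x(0))/\bar M,\qquad u(t)=R(x(t))/\bar M .
\]
We have $\|u_i(0)\|\le1$, and $\|R(x^{k+1})\|\le(1+2\gamma^k)\|R(x^k)\|$ by \eqref{eq:monotone}. These curves are therefore uniformly bounded and uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly, and their derivatives weakly. Denote the limit again by $(y,u)$. Since $\gamma^k\to0$, it satisfies $\max_i\|u_i(t)\|\ge\sigma$ on $[0,T]$. The first inequality in \eqref{eq:monotone} passes to the limit and gives $\ip{\dot u}{\dot y}\ge\|\dot y\|^2/\kappa$ almost everywhere.

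Consider the convex function $\Phi(u)\triangleq\frac12\sum_i(\|u_i\|^2-\rho^2)_+$. The vector $R(x^k)_{S^k}/\bar M$ is a subgradient of $\Phi$ at $R(x^k)/\bar M$. Integrate the subgradient inequality over any time interval and pass to the limit. This gives $-\dot y(t)\in\partial\Phi(u(t))$ almost everywhere. In particular $-\dot y_i=u_i$ whenever $\|u_i\|>\rho$, so $\|\dot y\|^2\ge2\Phi(u)$.

For almost every $t$, the function $t'\mapsto\Phi(u(t'))+\ip{\dot y(t)}{u(t')}$ is differentiable and minimal at $t'=t$. Hence
\[
\frac d{dt}\Phi(u)=-\ip{\dot y}{\dot u}\le-\frac2\kappa\Phi(u).
\]
It follows that $\sigma^2-\rho^2\le2\Phi(u(T))\le e^{-2T/\kappa}N(1-\rho^2)$, which contradicts $T>T_*$. This proves the claim.

In every late stage we now have $\|x^k-x^*\|\le\kappa\|R(x^k)\|\le\kappa e^{2T}\sqrt N\bar M$, and each stage multiplies $\bar M$ by at most $\sigma$. Thus $r\ge\ln(1/\sigma)/T$. Let $T\downarrow T_*$.

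\medskip
\noindent(b): Normalize $L=\bar M=1$, and write $g=\nabla F(x)$. Put $\lambda=(1-\gamma/2)\rho$ and
\[
W(x)\triangleq F(x)-\min_y\Big\{F(y)+\lambda\sum_i\|y_i-x_i\|\Big\}.
\]
The quadratic upper and lower bounds on $F$ give
\[
\tfrac12\sum_i(\|g_i\|-\lambda)_+^2\le W(x)\le\tfrac\kappa2\sum_i(\|g_i\|-\lambda)_+^2 .
\]
At $x=x^k$, let $z\triangleq(\sum_i(\|g_i\|-\rho)_+^2)^{1/2}$. During the stage $z\ge\sigma-\rho\ge\gamma\sqrt N$, so $(\sigma-\rho)^2/2\le W(x^k)\le2\kappa z^2$.

The minimum in the definition of $W$ is $\lambda$-Lipschitz in $x$ for the norm $\sum_i\|x_i\|$. With \eqref{eq:descent}, this yields
\[
W(x^{k+1})\le W(x^k)-\gamma\Big(1-\frac\gamma2\Big)\sum_{i\in S^k}\|g_i\|(\|g_i\|-\rho)\le W(x^k)-\frac\gamma2z^2\le\Big(1-\frac\gamma{4\kappa}\Big)W(x^k).
\]
Since $W\le\kappa N/2$ at the start of the stage, the bound follows.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:optimal}}

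Put $n=N-1$, $\beta=1/\ln N$, $a=1/(\kappa(1-\beta))$, and
\[
F(x)=La\Big(\frac12\sum_{i=0}^nx_i^2-\frac\beta{\sqrt n}\,x_0\sum_{i=1}^nx_i\Big).
\]
The eigenvalues of the Hessian lie in $[La(1-\beta),La(1+\beta)]$, so for large $N$ assumption A2 holds and $a<1$. Let $u=\nabla F/(La)$ and $h^k=a\gamma^k$, and start at the point where all $u_i=1$. The off-diagonal entries of the Hessian are nonpositive. By induction, $u_i^{k+1}\ge(1-h^k)u_i^k>0$ for $i\in S^k$, and $u_i^{k+1}\ge u_i^k$ otherwise. Direct computation gives
\begin{equation}\label{eq:star}
(1-\beta^2)x_0=u_0+\frac\beta{\sqrt n}\sum_{i=1}^nu_i .
\end{equation}

Let $\ell^k\triangleq\min_{j\le k}\max_iu_i^j$. As $\|x^k-x^*\|\ge\ell^k/2$, we may assume $\ell^k\to0$. Fix $\rho'<\rho$. A $\rho$-selective rule lowers $u_i$ at step $k$ only if $u_i^k\ge\rho\ell^k$, and $h^k\to0$. Hence $u_i^j\ge\rho'\ell^j$ for all $i$ and all large $j$. By \eqref{eq:star}, $(1-\beta^2)x_0^j\ge\rho'\beta\sqrt n\,\ell^j$.

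Let $k>j$ be an index with $\max_iu_i^k=\ell^k$, and put $\Pi_i\triangleq\prod_{i\le l<k}(1-h^l)^{-1}$. Then $u_0^i\le\Pi_i\ell^k$ and $h^i\Pi_i=\Pi_i-\Pi_{i+1}$, so
\[
x_0^j-x_0^k\le\sum_{j\le i<k}h^iu_0^i\le(\Pi_j-1)\ell^k .
\]
Also $(1-\beta^2)x_0^k\le(1+\beta\sqrt n)\ell^k$ by \eqref{eq:star}. Combining the three bounds,
\[
\rho'\beta\sqrt n\,\ell^j\le(\beta\sqrt n+\Pi_j)\,\ell^k .
\]
The sequence $\ell^k$ changes only at such indices. Therefore $\ell^k\ge\rho'\ell^j/(1+\beta)$ for all large $j$ and all $k>j$ with $\Pi_j\le\beta^2\sqrt n$. Moreover $\ln\Pi_j=(1+o(1))\,a(t_k-t_j)$ as $j\to\infty$. Letting $\rho'\uparrow\rho$, we obtain
\[
r\le\frac{a\ln((1+\beta)/\rho)}{\ln(\beta^2\sqrt n)},
\]
which is \eqref{eq:optimal}.

Under rule \eqref{eq:fresh}, symmetry keeps $u_1=\dots=u_n$. Let $\varphi^k=u_0^k/u_1^k$. If $\varphi^k>1/\rho$, only $x_0$ moves and $\varphi^{k+1}\le(1-h^k)\varphi^k$. In every case $\varphi^{k+1}\le(\varphi^k+h^k\beta\sqrt n)/(1-h^k)$. Hence $\limsup\varphi^k\le1/\rho$. By \eqref{eq:star}, $x_0\ge\beta\sqrt n\,u_1$, and so
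\[
x_0^{k+1}\ge\Big(1-\frac{h^k\varphi^k}{\beta\sqrt n}\Big)x_0^k .
\]
It follows that $r\le a/(\rho\beta\sqrt n)=O(N^{-1/2}\ln N)$.\hfill$\square$

\end{document}
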